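# A Superquadratic Lower Bound for Weighted Fair Allocation Paths under Linear Ascending Constraints and Caps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper studies weighted α-fair allocation to $n$ variables under linear ascending constraints and caps on individual variables. For a fixed fairness exponent the objective is $d$-separable, and with equal weights one allocation is optimal for all exponents. We ask how much of this invariance survives with unequal weights. Put $\Lambda=\sqrt{2\log_2 n}$. We construct instances whose optimum passes through $\Omega(n^2 2^{\Lambda}/\Lambda)$ different active sets as the exponent varies. This outgrows $n^2\log^k n$ for every fixed $k$. In these instances, half of the caps and half of the ascending constraints each switch between tight and slack $\Omega(n2^{\Lambda}/\Lambda)$ times. For the caps this is optimal within a factor $O(\log n)$: whatever the weights, a cap switches $O(n\Lambda 2^{\Lambda})$ times. For the ascending constraints our general upper bound is only polynomial. Three distinct weights suffice for the lower bound if each variable may have its own scale factor. With two weights, or with three weights and no caps, the active set changes $O(n^2)$ times.

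## 1. Introduction

We consider a one-parameter family of instances of the problem $\Pi$ surveyed by Akhil and Sundaresan [2]. The letter $\alpha$ is reserved there for the constraint data, so we write $\theta>0$ for the fairness exponent. Let $U_\theta(t)=t^{1-\theta}/(1-\theta)$ for $\theta\ne1$, and let $U_1(t)=\log t$. Variable $e$ has a *weight* $p_e>0$ and a *scale factor* $c_e>0$. The problem is

$$\text{Problem }\Pi(\theta):\quad\text{Minimize}\quad \sum_{e=1}^n w_e(x(e)),\qquad w_e(t):=-p_ec_e\,U_\theta(t/c_e), \tag{1}$$

subject to

$$0\le x(e)\le\beta(e),\qquad e=1,\dots,n, \tag{2}$$

$$\sum_{e=1}^{l}x(e)\ge\sum_{e=1}^{l}\alpha(e),\qquad l=1,\dots,n-1, \tag{3}$$

$$\sum_{e=1}^{n}x(e)=\sum_{e=1}^{n}\alpha(e). \tag{4}$$

Throughout, $\alpha(e)>0$ and $\beta(e)\in(0,\infty]$, and the feasibility condition $\sum_{e\le l}\alpha(e)\le\sum_{e\le l}\beta(e)$ holds for all $l$. We call the inequalities $x(e)\le\beta(e)$ the *caps*, and the inequalities (3) the *ascending constraints*. The *active set* consists of the caps and ascending constraints that are tight at the optimum. We count its changes as $\theta$ varies with all other data fixed.

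The family arises in the following settings.

- Bandwidth sharing (Mo and Walrand [8], Bonald and Massoulié [4]). Class $e$ has $c_e$ flows of priority $p_e$ and an access limit $\beta(e)$. Given (4), the ascending constraints are the link capacities of a line along which the classes merge. The active set is the set of bottlenecks.
- Power costs (Morton et al. [9]). The costs $\lambda(e)t^{q}$, $q>1$, have the same minimizer as (1) with $c_e=1$, $p_e=1/\lambda(e)$ and $\theta=q-1$.

Up to an additive constant, $w_e(t)=d_e\,\phi(t/d_e)$, where $\phi=-U_\theta$ and

$$d_e=c_e\,p_e^{\,s},\qquad s:=1/\theta. \tag{5}$$

The objective is therefore $d$-separable. Veinott [16] and Fujishige [6] showed that the minimizer of such an objective depends on $d$ but not on $\phi$; see [2, Lemma 1], and Schoot Uiterkamp et al. [12] for an extension. Akhil and Sundaresan observed that, without caps, their String Algorithm finds this minimizer in linear time, and they named the fair utilities as its main application. With caps, the algorithm of Vidal et al. [17] takes $O(n\log n)$ time. If all weights are equal, one such computation settles every $\theta$. Otherwise the direction of $d$ moves with $\theta$.

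Tang et al. [14] showed that fair allocations in general networks can respond to $\theta$ in unexpected ways, and solution paths of other convex programs can have exponentially many pieces (Mairal and Yu [7]). We know of no earlier count for $\Pi(\theta)$. The nearest results concern convex hulls of moving points, because without caps the solution is the concave cover of points that move with $s$. Atallah's argument [3] then gives $o(n^2\log n)$ changes for any fixed number of distinct weights. Agarwal et al. [1] showed that the hull of $n$ linearly moving points can change $\Omega(n^2)$ times.

In this paper we show that caps push the count past these bounds. Write

$$\Lambda:=\sqrt{2\log_2 n}.$$

We construct instances with $\Omega(n^22^{\Lambda}/\Lambda)$ different active sets. Hence no algorithm that lists the changes of the active set can run in time $O(n^2\log^k n)$, for any fixed $k$. We also prove that the worst-case number of changes of the set of tight caps is $n^2\,2^{\Lambda\pm O(\log\log n)}$, with arbitrary weights allowed. For the ascending constraints we obtain the same lower bound, but no matching upper bound.

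Section 2 collects the preliminaries, and Section 3 states the two main theorems. Section 4 gives the construction behind the lower bound, which the Appendix turns into an instance of $\Pi(\theta)$. Section 5 proves the upper bound for caps. Section 6 bounds the changes of the whole active set.

Two ideas in the lower bound are borrowed. The first is a recursion that replaces every object by many copies and adds a few shared helpers so that a count doubles. This is the pattern of Tóth's construction of many $k$-sets [15], and Nivasch's refinement [10] has the same order of growth, $n2^{\Lambda}/\Lambda$. The second is to multiply a count by sweeping a nearly flat chain, as in [1]. The optimality conditions in Section 2 are standard in substance. The family of functions in Section 4, its realization by fair allocations, and the upper bound in Section 5 are new to our knowledge.

## 2. Preliminaries

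We use $s=1/\theta$ as the parameter. A *run* of a function of $s$ is a maximal interval, possibly a single point, on which the function is constant. The number of *changes* of the function is its number of runs minus one. A constraint *switches* when it changes between tight and slack.

We need three classical facts. See [5, 13] for the first two and [11, Part V] for the third.

**Proposition 1.**

(a) *A sequence on $q$ symbols with no equal adjacent terms and no subsequence $a,b,a,b$ with $a\neq b$ has length at most $2q-1$.*

(b) *If $q$ continuous functions on an interval agree pairwise in at most two points, then their pointwise maximum consists of at most $2q-1$ arcs, and so does their minimum.*

(c) *A real linear combination of $r$ exponentials $p^s$ either vanishes identically or has at most $r-1$ real zeros.*

For a feasible $x$, define the slacks

$$\Delta_l:=\sum_{e\le l}\bigl(x(e)-\alpha(e)\bigr)\ge0,\qquad l=0,\dots,n.$$

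Then $\Delta_0=\Delta_n=0$, and ascending constraint $l$ is tight exactly when $\Delta_l=0$.

**Lemma 1.** *Problem $\Pi(\theta)$ has a unique optimum, which is continuous in $s$. A feasible $x$ is optimal if and only if there are levels $\mu_1\ge\dots\ge\mu_n\ge0$ such that*

$$x(e)=\min\{\beta(e),\mu_ed_e\}\quad(1\le e\le n),\qquad(\mu_l-\mu_{l+1})\Delta_l=0\quad(1\le l<n). \tag{6}$$

*All such levels are positive.*

**Proof.** Put $E_l=\sum_{e\le l}\alpha(e)$. Define $X_n=E_n$ and $X_{e-1}=\max\{E_{e-1},X_e-\beta(e)\}$. The feasibility condition gives $X_0=0$, so the differences $X_e-X_{e-1}$ form a strictly positive feasible vector. The feasible set is compact, each $w_e$ is strictly convex, and $w_e'(t)=-(t/d_e)^{-\theta}$ tends to $-\infty$ as $t\to0$. The optimum therefore exists, is unique and is strictly positive.

By the Karush–Kuhn–Tucker conditions, a positive feasible $x$ is optimal if and only if there are $\eta_1\ge\dots\ge\eta_n$ such that $(\eta_l-\eta_{l+1})\Delta_l=0$ and $w_e'(x(e))\le\eta_e$, with equality when $x(e)<\beta(e)$. These conditions persist if we truncate the $\eta_e$ from above at $\max_f w_f'(x(f))<0$. The substitution $\eta_e=-\mu_e^{-\theta}$ then turns them into (6) with positive levels. It also shows that we may take $\mu_1\le\max_f x(f)/d_f$.

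Suppose that (6) holds and only $a<n$ levels are positive. Then $\Delta_a=0$ and $x(e)=0$ for $e>a$. This gives $\Delta_n<0$, which is impossible.

Finally, let $s_i\to s$. The optima and the levels chosen above are bounded, and every limit point is feasible and satisfies (6) at $s$. Uniqueness gives continuity. ∎

The next lemma reads the optimum from prefix sums. For $\mu>0$ define

$$F_k(s,\mu):=\sum_{e=1}^{k}\bigl(\min\{\beta(e),\mu d_e\}-\alpha(e)\bigr),\qquad k=0,\dots,n. \tag{7}$$

**Lemma 2.** *Let $x$ be the optimum at $s$.*

(a) *Ascending constraint $l$ is tight if and only if $l$ minimizes $k\mapsto F_k(s,\mu)$ for some $\mu>0$.*

(b) *Let $\tau$ be finite with $0<\tau\le\beta(e)$. Then $x(e)\ge\tau$ if and only if the largest minimizer of $k\mapsto F_k(s,\tau/d_e)$ is at least $e$.*

**Proof.** Fix levels as in Lemma 1. Given $\mu$, put $y_f=\min\{\beta(f),\mu d_f\}$, so that

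$$F_k=\Delta_k+\sum_{f\le k}(y_f-x(f)).$$

Call $a$ a *split* if $\Delta_a=0$, $\mu_f\ge\mu$ for $f\le a$, and $\mu_f\le\mu$ for $f>a$. For a split, $y_f\le x(f)$ when $f\le a$ and $y_f\ge x(f)$ when $f>a$. Hence

$$F_k-F_a=\Delta_k+\sum_{\min\{a,k\}<f\le\max\{a,k\}}|y_f-x(f)|. \tag{8}$$

The number $a$ of levels that are at least $\mu$ is a split, by (6). So (8) shows that every minimizer $k$ has $\Delta_k=0$. Conversely, a tight $l$ is a split for $\mu=\mu_l$, and is thus a minimizer. This proves (a).

For (b), take $\mu=\tau/d_e$ and the same $a$. If $e\le a$, then $x(e)\ge y_e=\tau$, and $a\ge e$ is a minimizer. If $e>a$, then $x(e)\le\mu_ed_e<\tau=y_e$, and (8) gives $F_k>F_a$ for every $k\ge e$. ∎

The proof of (a) uses only that $y_f$ is a nondecreasing function of $\mu$ which equals $x(f)$ at $\mu=\mu_f$. We return to this in Section 6.

## 3. The Main Results

Our first theorem is the lower bound.

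**Theorem 1.** *Let $n\ge4$, let $\Theta\subset(0,\infty)$ be a nonempty open interval, and put*

$$M_n:=\frac{n\,2^{\Lambda}}{64\,\Lambda}.$$

*There is an instance with $n$ variables for which the following hold as $\theta$ ranges over $\Theta$.*

(a) *At least $n/2$ caps and at least $n/2$ ascending constraints each switch at least $M_n$ times.*

(b) *The set of tight caps and the set of tight ascending constraints each change at least $nM_n/2$ times.*

(c) *At least $nM_n$ different active sets occur.*

*The instance can be chosen to be of either of two kinds:*

(A) *all $c_e$ equal $1$, and the weights are as close to $1$ as we please;*

(B) *all weights lie in $\{1/2,1,2\}$, and the $c_e$ are suitable positive reals.*

The second theorem holds for all weights and scale factors.

**Theorem 2.** *In every instance with $n\ge4$ variables, for every $e$ and every $\tau>0$, the truth value of $x(e)\ge\tau$ at the optimum changes at most $18\,n\Lambda2^{\Lambda}$ times as $\theta$ ranges over $(0,\infty)$. In particular, each cap switches at most this many times, and the set of tight caps changes at most $18\,n^2\Lambda2^{\Lambda}$ times.*

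For the caps, the two theorems differ by a factor $O(\Lambda^2)=O(\log n)$. In particular, the constant $2$ under the square root in $\Lambda$ is exact.

Theorem 1 is proved in the Appendix from the construction in the next section. Theorem 2 is proved in Section 5.

## 4. A Doubling Construction

By Lemma 2, we need prefix sums whose minimum changes sign many times. In this section we build an idealized version from parabolas and concave kinks. Each kink will later cost one capped variable.

Call $f:\mathbb R\to\mathbb R$ *scalloped* if

$$f(z)=\kappa z^2+\lambda z+\nu+\sum_{\sigma\in\Sigma}h_\sigma\min\{0,z-\sigma\}, \tag{9}$$

where $\kappa>0$, $\Sigma$ is finite and every $h_\sigma>0$. The points of $\Sigma$ are the *kinks* of $f$. Sums and positive multiples of scalloped functions are scalloped, and the kink set of a sum is the union of the kink sets. For a finite nonempty set $S$, the function

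$$\operatorname{dist}(z,S)^2=z^2+\min_{v\in S}(v^2-2vz)$$

is scalloped with $|S|-1$ kinks.

**Lemma 3.** *Let $t\ge0$ and $L\ge1$ be integers, and let $N=2^{t(t+1)/2}L$. There are scalloped functions $f_1,\dots,f_N$ with the following properties.*

(i) *Each $f_k$ is nonnegative and has exactly $2^t$ zeros. No two of the functions share a zero.*

(ii) *All the $f_k$ have the same kinks.*

(iii) *With $f_0=0$, the $N$ differences $f_k-f_{k-1}$ are scalloped, and their numbers of kinks add up to at most $tN$.*

**Proof.** For $t=0$ take $f_k(z)=k(z-k)^2$, $k=1,\dots,L$.

Now let $t\ge1$, and let $f_1,\dots,f_N$ be the family for $t-1$. Put $K=2^t$. We construct the family for $t$, which has $KN$ members.

Let $Z$ be the set of all zeros of the given family, so $|Z|=2^{t-1}N$. The slope of $f_k$ drops strictly at a kink, so a kink is never a minimum. Hence $f_k(z)=\kappa_k(z-\zeta)^2$ near each zero $\zeta$ of $f_k$, where $\kappa_k$ is its coefficient of $z^2$ in (9). Choose $\rho>0$ so that these identities hold for $|z-\zeta|\le\rho$, and so that distinct points of $Z$ are more than $4\rho$ apart.

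Each $f_k$ is continuous and tends to infinity with $|z|$. We can therefore choose $0<\delta<\rho$ so that, for every $k$, $f_k(z)>\delta^2$ whenever $z$ is at distance at least $\rho$ from all zeros of $f_k$. Define

$$S:=\{\zeta\pm\delta:\zeta\in Z\},\qquad q(z):=\operatorname{dist}(z,S)^2 .$$

Then $|S|=KN$, and $q(\zeta+y)=(|y|-\delta)^2$ for $\zeta\in Z$ and $|y|\le\rho$.

By (ii), there is $C>1$ so large that $Cf_1-f_N$ is scalloped with the same kinks as $f_1$. For $1\le j\le K$ and $1\le k\le N$, put

$$f_{j,k}:=C^jf_k+q-\min_{z}\bigl(C^jf_k(z)+q(z)\bigr).$$

List these functions in lexicographic order of $(j,k)$.

To check (i), write $A=C^j\kappa_k$. At distance at least $\rho$ from the zeros of $f_k$, the function $C^jf_k+q$ exceeds $\delta^2$. At $\zeta+y$, where $f_k(\zeta)=0$ and $|y|\le\rho$, it equals

$$Ay^2+(|y|-\delta)^2.$$

This expression is smallest exactly at $|y|=\delta/(1+A)$. Its value there is $\delta^2A/(1+A)<\delta^2$, the same for every such $\zeta$. Thus the zeros of $f_{j,k}$ are precisely the $2^t$ points

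$$\zeta\pm\frac{\delta}{1+C^j\kappa_k},\qquad f_k(\zeta)=0.$$

Such a point determines $\zeta$ as the nearest point of $Z$. It then determines $k$, and finally $j$. So no zero is shared.

Property (ii) holds because the kinks of every $f_{j,k}$ are those of $f_1$ together with those of $q$.

For (iii), the consecutive differences are, up to additive constants,

$$\begin{aligned}
f_{1,1}-0&=Cf_1+q,\\
f_{j,k}-f_{j,k-1}&=C^j(f_k-f_{k-1})&&(k\ge2),\\
f_{j+1,1}-f_{j,N}&=C^j(Cf_1-f_N).
\end{aligned}$$

All of them are scalloped. Each of the $K$ copies contributes at most $(t-1)N$ kinks. The function $q$ occurs only once and contributes fewer than $KN$. The total is at most $tKN$. ∎

Thus each step doubles the number of zeros per function while adding at most one kink per function on average.

## 5. A Nearly Matching Upper Bound for the Caps

In this section we prove Theorem 2. Call a function on $(0,\infty)$ *two-piece convex* if it is continuous and is convex on each side of some point, its *break point*.

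Consider functions $G_1,\dots,G_m$ whose consecutive differences $G_{k+1}-G_k$ are two-piece convex. Let $k^*(s)$ be the largest minimizer of $k\mapsto G_k(s)$. Let $P(m)$ be the supremum of the number of runs of $k^*$ over all such families. Clearly $P(1)=1$. Also $P$ is nondecreasing, because we can append the function $G_m+1$.

**Lemma 4.** *Suppose that all consecutive differences are convex on an interval $J$, and that $k^*$ takes $q$ different values on $J$. Then $k^*$ has at most $2q-1$ runs on $J$.*

**Proof.** Let $j<k$, and suppose that $k^*$ takes the values $k,j,k$ at three increasing points of $J$. The convex function $G_k-G_j$ is then nonpositive at the outer points and positive at the middle one, which is impossible. Every alternation $a,b,a,b$ contains such a triple, so Proposition 1(a) applies. ∎

**Lemma 5.** *For positive integers $K$ and $m$,*

$$P(Km)\le2K\bigl(P(m)+Km\bigr).$$

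**Proof.** Take a family of $Km$ functions. Cut $(0,\infty)$ at the break points of its consecutive differences, and attach each cut point to the interval on its right. This gives at most $Km$ intervals, which we call *slabs*. Lemma 4 applies on each slab. Therefore $k^*$ has at most $2Q$ runs, where $Q$ is the number of pairs $(J,k)$ such that $k^*$ takes the value $k$ on the slab $J$.

Divide the indices into $K$ groups of $m$ consecutive indices. For a group $I$, let $k_I^*(s)$ be the largest minimizer within $I$. The function $k_I^*$ has at most $P(m)$ runs, and $k^*(s)=k_I^*(s)$ whenever $k^*(s)\in I$.

The runs of $k_I^*$ and the slabs are two partitions of the half-line into intervals. They have at most $P(m)+Km$ nonempty intersections, and this bounds the number of pairs $(J,k)$ with $k\in I$. Summing over the groups gives $Q\le K(P(m)+Km)$. ∎

**Proof of Theorem 2.** Put $m_t=2^{t(t+1)/2}$ and $R_t=P(m_t)/m_t$. Lemma 5 with $K=2^t$ gives $R_t\le2R_{t-1}+2^{t+1}$. Since $R_0=1$, we obtain

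$$R_t\le(2t+1)2^t.$$

Choose $t\ge1$ with $m_{t-1}<n+1\le m_t$, and put $K=\lceil(n+1)/m_{t-1}\rceil$. Then $K\le2^t$ and $Km_{t-1}<2(n+1)$. Lemma 5 gives

$$P(n+1)\le Km_{t-1}(2R_{t-1}+2K)\le2(n+1)(2t+1)2^t.$$

From $m_{t-1}\le n$ we get $t(t-1)\le\Lambda^2$, so $t\le\Lambda+1$. For $n\ge4$ we have $\Lambda\ge2$, and hence

$$P(n+1)\le4(n+1)(2\Lambda+3)2^{\Lambda}\le18\,n\Lambda2^{\Lambda}.$$

Now fix $e$ and $\tau$. We may assume $\tau\le\beta(e)$. The consecutive differences of the $n+1$ functions $s\mapsto F_k(s,\tau/d_e)$ are

$$\min\Bigl\{\beta(f),\ \tau\,\frac{c_f}{c_e}\Bigl(\frac{p_f}{p_e}\Bigr)^{s}\Bigr\}-\alpha(f),\qquad f=1,\dots,n.$$

Each is two-piece convex. By Lemma 2(b), the truth value of $x(e)\ge\tau$ is determined by the largest minimizer, which has at most $P(n+1)$ runs. Taking $\tau=\beta(e)$ for each finite cap gives the remaining statements. ∎

## 6. Upper Bounds for the Whole Active Set

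Instances of kind (B) in Theorem 1 use caps and three weights. The next theorem shows that the count falls to $O(n^2)$ if either the caps or one of the weights is removed. It also shows that the count is always polynomial.

**Theorem 3.** *The following hold as $\theta$ ranges over $(0,\infty)$, for arbitrary scale factors.*

(a) *With at most two distinct weights, the active set changes $O(n^2)$ times.*

(b) *With at most three distinct weights and all $\beta(e)=\infty$, it changes $O(n^2)$ times.*

(c) *In every instance, it changes at most $n^{6+o(1)}$ times.*

**Proof.** Consider one run of the set of tight caps, and let $T$ be that set. For $i<k$ define

$$D_{ik}(s):=\sum_{i<f\le k,\ f\notin T}d_f,\qquad A_{ik}:=\sum_{i<f\le k}\alpha(f)-\sum_{i<f\le k,\ f\in T}\beta(f).$$

By the remark after Lemma 2, we may apply part (a) of that lemma with $y_f=\beta(f)$ for $f\in T$ and $y_f=\mu d_f$ otherwise. On this run, constraint $l$ is therefore tight exactly when some $\mu>0$ satisfies $\mu D_{il}\le A_{il}$ for all $i<l$ and $\mu D_{lk}\ge A_{lk}$ for all $k>l$.

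Each $D_{ik}$ is either always positive or identically zero. Eliminating $\mu$ leaves some conditions independent of $s$, together with

$$A_{il}D_{lk}(s)-A_{lk}D_{il}(s)\ge0 \tag{10}$$

for those $i<l<k$ for which $D_{il}$ and $D_{lk}$ are positive.

(a) With two weights, $p_e$ is the largest or the smallest weight. So all terms of $F_k(s,\tau/d_e)$ are monotone in $s$ in the same direction. The condition in Lemma 2(b) says that some $k\ge e$ has $F_k-F_i\le0$ for all $i<e$, and it therefore changes at most once. Hence the set of tight caps has at most $n+1$ runs. On each run, every inequality (10) defines an interval of $s$, so each ascending constraint switches at most twice.

(b) Here $T$ is empty and all $A_{ik}$ are positive. Constraint $l$ is tight exactly when

$$\max_{i<l}\frac{D_{il}(s)}{A_{il}}\le\min_{k>l}\frac{D_{lk}(s)}{A_{lk}}.$$

We argue as in [3]. By Proposition 1(c), any two of these ratios coincide or agree in at most two points. By Proposition 1(b), the half-line splits into $O(n)$ intervals on which each side is a single ratio. The inequality changes $O(1)$ times on each interval. Summing over $l$ gives the claim.

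(c) There are $O(n^3)$ functions in (10). Each vanishes identically or has at most $n-1$ zeros. Thus each run of the set of tight caps contains $O(n^4)$ changes. By Theorem 2 there are at most $n^{2+o(1)}$ runs. ∎

## 7. Conclusion

We measured how far the invariance of $d$-separable minimizers extends along the weighted fair family. With one weight there is one allocation, and with two weights the active set changes $O(n^2)$ times. With caps and arbitrary weights, or with caps, three weights and free scale factors, there can be $\Omega(n^22^{\Lambda}/\Lambda)$ different active sets. For changes of the set of tight caps, this order is correct within a factor $O(\log n)$.

The worst-case number of changes of the set of tight ascending constraints remains open between $\Omega(n^22^{\Lambda}/\Lambda)$ and $n^{6+o(1)}$. The oscillations used in our proof have very small amplitude, so the lower bound concerns the exact path and says nothing about approximating it.

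## Appendix A. Proof of the lower bound

We prove Theorem 1 in four steps.

1. We choose the size of the family in Lemma 3 and a short interval at each of its zeros.
2. We realize the family as prefix sums of the form (7).
3. We put $m$ further variables in front, and show that one level sweeps across all their thresholds in each interval.
4. We show that different sweeps give different active sets.

### A.1. Choice of parameters

Let $t\ge0$ be the largest integer with $(t+2)2^{t(t+1)/2}\le n/2$. It exists because $n\ge4$. Let $L\ge1$ be the largest integer for which $N=2^{t(t+1)/2}L$ satisfies $(t+2)N\le n/2$. Then $N\ge n/(4(t+2))$.

Clearly $t\le\Lambda$. The maximality of $t$, together with $\log_2(t+3)\le t+2$, gives

$$\Lambda^2<(t+1)(t+2)+2+2\log_2(t+3)\le(t+3)^2.$$

So the family of Lemma 3 has

$$M:=2^tN\ \ge\ \frac{2^{\Lambda-3}\,n}{4(\Lambda+2)}\ \ge\ M_n \tag{11}$$

zeros in all. Call them $\zeta_1<\dots<\zeta_M$, and let $k(i)$ be the index with $f_{k(i)}(\zeta_i)=0$.

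Put $I=\{1/\theta:\theta\in\Theta\}$. An increasing affine change of variable preserves the properties in Lemma 3, so we may assume that all $\zeta_i$ lie in $I$. No $\zeta_i$ is a kink. Choose $\xi_i>\zeta_i$ so that $J_i=[\zeta_i,\xi_i]$ lies in $I$ and contains no kink and no other zero. These intervals are disjoint.

Choose $b>0$ so small that the functions $g_k=f_k-b$ satisfy, for every $i$,

$$g_k>0\ \text{ on }J_i\ \ (k\ne k(i)),\qquad g_{k(i)}(\zeta_i)<0<g_{k(i)}(\xi_i). \tag{12}$$

Set $g_0=0$.

### A.2. Realizing the functions

For each $k=1,\dots,N$, write $g_k-g_{k-1}$ in the form (9). We represent it by a group of consecutive variables: an *opener*, one *kink variable* for each $\sigma\in\Sigma$, and a *closer*. Openers and closers have $\beta(e)=\infty$. Kink variables have $\beta(e)=\alpha(e)$.

Let $\varepsilon>0$ be small. For kind (A), put $z=s$. For kind (B), fix $s_0\in I$ and define $u$ and $z$ by

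$$u=2^{s-s_0}=1+\varepsilon z.$$

In both cases $z$ is an increasing function of $s$. For small $\varepsilon$, every $z\in\bigcup_iJ_i$ corresponds to some $s\in I$. From now on we use $z$ as the parameter. The data are as follows.

| Variable | (A) $d_e$ | (A) $\alpha(e)$ | (B) $d_e$ | (B) $\alpha(e)$ |
|---|---|---|---|---|
| opener | $\exp\bigl((\sqrt\kappa\,\varepsilon+\lambda\varepsilon^2)s\bigr)$ | $1$ | $(\kappa+\lambda\varepsilon)u$ | $\kappa+\lambda\varepsilon$ |
| kink $\sigma$ | $\exp(h_\sigma\varepsilon^2s)$ | $\exp(h_\sigma\varepsilon^2\sigma)$ | $h_\sigma\varepsilon u$ | $h_\sigma\varepsilon(1+\varepsilon\sigma)$ |
| closer | $\exp(-\sqrt\kappa\,\varepsilon s)$ | $1-\nu\varepsilon^2$ | $\kappa/u$ | $\kappa-\nu\varepsilon^2$ |

For small $\varepsilon$ all entries are positive, and each $d_e$ has the form (5) required for its kind. For a kink variable, $d_e$ increases strictly with $z$ and equals $\beta(e)$ at $z=\sigma$.

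By Lemma 3(iii), the groups contain at most $(t+2)N\le n/2$ variables. Place them, in the order $k=1,\dots,N$, in the last positions $m+1,\dots,n$. Thus $m\ge n/2$. Let $j(i)$ be the position of the closer of group $k(i)$. For $j>m$ put

$$G_j(z,\mu):=\sum_{e=m+1}^{j}\bigl(\min\{\beta(e),\mu d_e\}-\alpha(e)\bigr).$$

**Lemma 6.** *For sufficiently small $\varepsilon$ and every $i$, we have $G_j(z,1)>0$ for all $z\in J_i$ and all $j>m$ other than $j(i)$. Moreover,*

$$G_{j(i)}(\zeta_i,1)<0<G_{j(i)}(\xi_i,1).$$

**Proof.** All estimates are uniform on the compact set $\bigcup_iJ_i\subset(0,\infty)$. Up to errors $O(\varepsilon^3)$, the terms of $G_j(z,1)$ are as follows.

| Variable | (A) | (B) |
|---|---|---|
| opener | $\sqrt\kappa\,\varepsilon z+\varepsilon^2(\lambda z+\kappa z^2/2)$ | $\kappa\varepsilon z+\varepsilon^2\lambda z$ |
| kink $\sigma$ | $\varepsilon^2h_\sigma\min\{0,z-\sigma\}$ | $\varepsilon^2h_\sigma\min\{0,z-\sigma\}$ |
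| closer | $-\sqrt\kappa\,\varepsilon z+\varepsilon^2(\nu+\kappa z^2/2)$ | $-\kappa\varepsilon z+\varepsilon^2(\nu+\kappa z^2)$ |

In either case, group $k$ sums to $\varepsilon^2(g_k-g_{k-1})+O(\varepsilon^3)$. If $j$ is its closer, then

$$G_j(z,1)=\varepsilon^2g_k(z)+O(\varepsilon^3),$$

and (12) gives the required signs. If $j$ is not a closer, the first-order term of the latest opener has not been cancelled. Then $G_j(z,1)$ is a positive constant times $\varepsilon z$, plus $O(\varepsilon^2)$, and is positive. ∎

Fix such an $\varepsilon$.

### A.3. The sweeps

Let $\delta>0$. For $e=1,\dots,m$, set

$$c_e=p_e=1,\qquad\alpha(e)=1+(2(m-e)+1)\delta,\qquad\beta(e)=\alpha(e)+\delta.$$

These $2m$ thresholds are $1+\delta,1+2\delta,\dots,1+2m\delta$. Put $\bar\mu=1+(2m+1)\delta$. The instance is feasible, since $\alpha(e)\le\beta(e)$ for all $e$.

By Lemma 6 and continuity, we can take $\delta$ so small that

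$$G_{j(i)}(\zeta_i,\bar\mu)<-m\delta\qquad(1\le i\le M). \tag{13}$$

The compact intervals $J_i$ contain no kinks, so we can also require that every kink variable $e$, with kink $\sigma$, satisfies

$$\bar\mu\,d_e<\beta(e)\quad\text{on each }J_i\text{ to the left of }\sigma. \tag{14}$$

Let $x$ be the optimum at $z$, and put $\mu(z)=x(m+1)/d_{m+1}$. Variable $m+1$ has no finite cap, so $\mu(z)$ is its level. It is continuous by Lemma 1.

**Lemma 7.** *On each $J_i$, the function $\mu(z)$ takes every value in $[1,\bar\mu]$.*

**Proof.** We apply Lemma 2(b) to variable $m+1$.

At $z=\xi_i$ and $\mu=1$, Lemma 6 gives $F_j>F_m$ for all $j>m$. Hence $\mu(\xi_i)<1$.

At $z=\zeta_i$ and $\mu=\bar\mu$, we have $F_k=k\delta\ge0$ for $k\le m$, whereas $F_{j(i)}<0$ by (13). Hence $\mu(\zeta_i)\ge\bar\mu$.

The intermediate value theorem completes the proof. ∎

**Lemma 8.** *For $e\le m$, cap $e$ is tight if and only if $\mu(z)\ge\beta(e)$. Ascending constraint $e$ is tight if and only if $\mu(z)\le\alpha(e)$.*

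**Proof.** Write $\mu=\mu(z)$. Since $\alpha(1)>\dots>\alpha(m)$ and $\alpha(e)<\beta(e)$, it suffices to show that

$$x(e)=\min\{\beta(e),\max\{\alpha(e),\mu\}\}\qquad(e\le m). \tag{15}$$

Let $a\le m$ be the number of levels greater than $\mu$. Then $\Delta_a=0$. So the first $a$ coordinates of $x$ solve the problem restricted to the first $a$ variables. By Lemma 1, that problem has the optimum $(\alpha(1),\dots,\alpha(a))$. Thus $x(e)=\alpha(e)<\beta(e)$ for $e\le a$, which forces $\alpha(e)=\mu_e>\mu$. This proves (15) for $e\le a$.

For $a<e\le m$ we have $x(e)=\min\{\beta(e),\mu\}$. The inequality $\Delta_{a+1}\ge0$ gives $\mu\ge\alpha(a+1)\ge\alpha(e)$, and (15) follows. ∎

### A.4. Distinguishing the sweeps

**Lemma 9.** *If $z\in J_i$ and $1\le\mu(z)\le\bar\mu$, then the active set at $z$ determines $i$.*

**Proof.** Let $j$ be the smallest index greater than $m$ with $\Delta_j=0$. The active set determines $j$. By (6), variables $m+1,\dots,j$ all have level $\mu(z)$. Therefore

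$$0=\Delta_j=\Delta_m+G_j(z,\mu(z))\ge G_j(z,1).$$

Lemma 6 gives $j=j(i)$. So the active set determines $k(i)$.

The first group lies among the variables $m+1,\dots,j$. It has one kink variable for each kink of $f_1$, and by Lemma 3(ii) these are the kinks of $f_{k(i)}$. Since $1\le\mu(z)\le\bar\mu$, condition (14) shows that the cap of the variable for $\sigma$ is tight exactly when $\sigma<z$. This is equivalent to $\sigma<\zeta_i$, because $J_i$ contains no kink.

The active set thus determines the maximal kink-free interval that contains $\zeta_i$. On that interval $f_{k(i)}$ is nonnegative and strictly convex, so it has only one zero there. This identifies $\zeta_i$. ∎

We can now count. By Lemmas 7 and 8, each of the first $m$ caps and each of the first $m$ ascending constraints switches within every $J_i$. The set of tight caps and the set of tight ascending constraints each take at least $m+1$ values there. The $M$ intervals are disjoint and $m\ge n/2$, so (11) gives parts (a) and (b).

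The $2m$ thresholds divide $(1,\bar\mu)$ into $2m+1$ open intervals. By Lemmas 7 and 8, these give $2m+1$ different active sets within each $J_i$. By Lemma 9, the sets obtained for different $i$ are different. The total is at least $(2m+1)M\ge nM_n$. This gives part (c) and completes the proof of Theorem 1. ∎
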